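\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Linear Convergence of Gradient-Based PDMM over Centralised Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient-based primal-dual method of multipliers (GPDMM) minimises a sum of convex functions over a server-client network, with $K$ local gradient steps per iteration. Zhang, Niwa and Kleijn \cite{ZNK} proved that it converges linearly for every $K$ when the functions are smooth and strongly convex. In this paper, we give a short, self-contained proof of their theorem, with the same Lyapunov function and the same contraction factor. The server update preserves the norm of the error, and each client step is described by one quadratic identity in two vectors. The only further tools are Jensen's inequality and the contraction of a plain gradient step. The same identity gives the sublinear rate of \cite{ZNK} for general convex functions, and it extends the admissible stepsizes from $\eta<1/L$ to $\eta<2/L$.
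\end{abstract}

\section{Introduction}

Distributed optimisation lets many computing units fit a common model while each keeps its own data \cite{Boyd}. In federated learning \cite{Kairouz}, the units are clients that talk only to a server. Since communication is costly, a client usually takes several gradient steps between two messages. A convergence proof must then control how these local steps interact with the aggregation at the server.

One family of methods is built on Peaceman-Rachford (PR) splitting \cite{LM}. It includes the primal-dual method of multipliers (PDMM) for general graphs \cite{ZH,Sherson} and FedSplit for centralised networks \cite{FedSplit}. If the local subproblems are smooth, strongly convex and solved exactly, a linear rate follows from the contraction of a reflected proximal operator \cite{GB}. That argument does not cover a fixed number of gradient steps, and the bound for Inexact FedSplit in \cite{FedSplit} contains an error term that does not decay.

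For gradient-based PDMM (GPDMM), a sublinear rate was obtained in \cite{ZOL}. Zhang, Niwa and Kleijn \cite{ZNK} studied a centralised version in which each client resumes from its last local estimate and forms its message from the average of its $K$ new estimates. Their main theorem gives an explicit linear rate for every $K\geq 1$. Its proof uses six lemmas and occupies five appendices, and we know of no other proof. The later method Fed-PLT \cite{FedPLT} also combines PR splitting with warm-started local steps. It uses the last local estimate in place of the average and is shown to converge for suitably chosen parameters, so its analysis does not yield the theorem of \cite{ZNK}.

This paper makes two contributions. Firstly, we prove the theorem of \cite{ZNK}, with its constants unchanged, from the elementary identity (\ref{eq:identity}) below. The identity carries a free parameter $\eps$, and a positive $\eps$ produces the strict contraction directly. Secondly, we show that the choice $\eps=0$ gives the sublinear rate of \cite{ZNK}, and that both types of convergence hold for all stepsizes $\eta<2/L$.

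Several ingredients are borrowed. The Lyapunov function and the link between PDMM and FedSplit come from \cite{ZNK}. Viewing the exchange of messages as a reflection is standard for PR splitting \cite{LM,Sherson,FedSplit}. Averaging inner estimates while warm-starting from the last one also appears in gradient sliding \cite{Lan}. The closest argument to ours is the analysis of the randomised method ProxSkip \cite[Section~3]{ProxSkip}, which likewise isolates a plain gradient step and then applies its contraction. What we add is the use of (\ref{eq:identity}) to join these ingredients for GPDMM.

\section{Problem Description}

\noindent\textbf{Notation}: Vectors are written in bold, and $\|\cdot\|$ is the Euclidean norm. The subscript $s$ refers to the server and $i=1,\ldots,m$ to the clients. If $\bu_1,\ldots,\bu_m$ are client vectors, then $\bu$ is their concatenation, so that $\|\bu\|^2=\sum_i\|\bu_i\|^2$.

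\noindent\textbf{Problem settings}: The network solves
\begin{align}
\min_{\{\bx_s,\bx_i\in\mathbb{R}^d\}}\ \sum_{i=1}^m f_i(\bx_i)\quad\textrm{s.t.}\quad \bx_i=\bx_s\ \ \forall i. \label{eq:problem}
\end{align}
As in \cite{ZNK}, each $f_i:\mathbb{R}^d\to\mathbb{R}$ is differentiable, and there are constants $L>0$ and $0\leq\mu\leq L$ such that, for all $\bx,\by\in\mathbb{R}^d$,
\begin{align}
&f_i(\by)-f_i(\bx)-\nabla f_i(\bx)^T(\by-\bx)\nonumber\\
&\quad\geq\max\Big(\frac{\|\nabla f_i(\by)-\nabla f_i(\bx)\|^2}{2L},\ \frac{\mu\|\by-\bx\|^2}{2}\Big). \label{eq:assumption}
\end{align}
That is, $f_i$ is $L$-smooth and $\mu$-strongly convex. We assume that $\sum_i f_i$ has a minimiser $\bx^\star\in\mathbb{R}^d$. The optimal dual variables are
\begin{align}
\bl_{i|s}^\star=\nabla f_i(\bx^\star),\qquad\textrm{and}\qquad\sum_{i=1}^m\bl_{i|s}^\star=\boldsymbol{0}. \label{eq:KKT}
\end{align}

\section{GPDMM and its Error Recursions}

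In this section, we recall the method and rewrite its updates in terms of errors.

\subsection{GPDMM}

Fix an integer $K\geq1$, a stepsize $\eta>0$ and a penalty parameter $\rho>0$. The initial values $\bx_s^1$, $\{\bl_{s|i}^1\}$ and $\{\bx_i^{0,K}\}$ are arbitrary. At iteration $r\geq1$, client $i$ sets $\bx_i^{r,0}=\bx_i^{r-1,K}$ and computes, for $k=0,\ldots,K-1$,
\begin{align}
\bx_i^{r,k+1}=\bx_i^{r,k}-\frac{\nabla f_i(\bx_i^{r,k})+\rho(\bx_i^{r,k}-\bx_s^r)+\bl_{s|i}^r}{1/\eta+\rho}. \label{eq:x_client}
\end{align}
With $\bar{\bx}_i^{r,K}=\frac1K\sum_{k=1}^K\bx_i^{r,k}$, it then forms
\begin{align}
\bl_{i|s}^{r+1}=\rho(\bx_s^r-\bar{\bx}_i^{r,K})-\bl_{s|i}^r \label{eq:l_client}
\end{align}
and transmits $\by_i^r=\bar{\bx}_i^{r,K}-\bl_{i|s}^{r+1}/\rho$. The server computes
\begin{align}
\bx_s^{r+1}=\frac1m\sum_{i=1}^m\by_i^r,\qquad
\bl_{s|i}^{r+1}=\rho(\by_i^r-\bx_s^{r+1}), \label{eq:server}
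\end{align}
and returns $\bx_s^{r+1}-\bl_{s|i}^{r+1}/\rho=2\bx_s^{r+1}-\by_i^r$ to client $i$. This is Algorithm~1 of \cite{ZNK},\footnote{Lines 9 and 12 of that listing contain misprints. We read the local estimate in both lines as the average $\bar{\bx}_i^{r,K}$, in agreement with its lines 10 and 13 and with the analysis in \cite{ZNK}.} where the particular value $\rho=1/(K\eta)$ is suggested.

\subsection{Error recursions}

Let $t=\eta\rho$. The errors in the local estimate, in its gradient, and in the message received by client $i$ are
\begin{align*}
\bu_i^{r,k}&=\bx_i^{r,k}-\bx^\star,\qquad
\bg_i^{r,k}=\nabla f_i(\bx_i^{r,k})-\bl_{i|s}^\star,\\
\bw_i^r&=(\bx_s^r-\bl_{s|i}^r/\rho)-(\bx^\star+\bl_{i|s}^\star/\rho).
\end{align*}
We write $\bar{\bu}^r=\frac1K\sum_{k=1}^K\bu^{r,k}$, and note that $\bu^{r+1,0}=\bu^{r,K}$.

\noindent\textbf{Client side}: Multiplying (\ref{eq:x_client}) by $1+t$ gives
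\[
(1+t)\bx_i^{r,k+1}=\bx_i^{r,k}-\eta\nabla f_i(\bx_i^{r,k})+t(\bx_s^r-\bl_{s|i}^r/\rho).
\]
In terms of errors, this equation and (\ref{eq:l_client}) become
\begin{align}
\bu^{r,k+1}-t(\bw^r-\bu^{r,k+1})&=\bu^{r,k}-\eta\bg^{r,k}, \label{eq:u_rec}\\
\bl_{i|s}^{r+1}-\bl_{i|s}^\star&=\rho(\bw_i^r-\bar{\bu}_i^r). \label{eq:l_rec}
\end{align}

\noindent\textbf{Server side}: Put $\be_i=2\bar{\bu}_i^r-\bw_i^r$ and $\be_s=\frac1m\sum_i\be_i$. By (\ref{eq:l_rec}), we have $\by_i^r=\bx^\star-\bl_{i|s}^\star/\rho+\be_i$. Hence (\ref{eq:KKT}) and (\ref{eq:server}) give $\bx_s^{r+1}=\bx^\star+\be_s$ and $\bw_i^{r+1}=2\be_s-\be_i$. This map is a reflection: $\sum_i\|2\be_s-\be_i\|^2=\sum_i\|\be_i\|^2$. Together with Jensen's inequality, it yields
\begin{align}
\|\bw^{r+1}\|^2=\|2\bar{\bu}^r-\bw^r\|^2\leq\frac1K\sum_{k=1}^K\|2\bu^{r,k}-\bw^r\|^2. \label{eq:w_rec}
\end{align}

\section{Convergence Analysis of GPDMM}

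Throughout this section, $0<\eta<2/L$ and $c=\eta(2-\eta L)>0$. Note that $c\geq\eta$ when $\eta\leq1/L$.

\noindent\textbf{An inequality for one local step}: For any vectors $\ba,\bb$ and any real $\eps$,
\begin{align}
&(1-\eps)\|\ba\|^2+\frac{t+\eps}{2}\|\ba-\bb\|^2+(t^2-\eps)\|\bb\|^2\nonumber\\
&\qquad=\|\ba-t\bb\|^2+\frac{t-\eps}{2}\|\ba+\bb\|^2. \label{eq:identity}
\end{align}
Indeed, on both sides the coefficients of $\|\ba\|^2$, $\ba^T\bb$ and $\|\bb\|^2$ are $1+\frac{t-\eps}{2}$, $-(t+\eps)$ and $t^2+\frac{t-\eps}{2}$, respectively.

We apply (\ref{eq:identity}) with $\ba=\bu^{r,k+1}$ and $\bb=\bw^r-\bu^{r,k+1}$. Then $\ba+\bb$ is the error in the incoming message, $\ba-\bb$ is one of the vectors on the right of (\ref{eq:w_rec}), and by (\ref{eq:u_rec}), $\ba-t\bb$ is the error after a plain gradient step. This leads to the following lemma.

\begin{lemma}\label{lem:step}
For $r\geq1$, $0\leq k<K$ and any real $\eps$,
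\begin{align}
&(1-\eps)\|\bu^{r,k+1}\|^2+\frac{t+\eps}{2}\|2\bu^{r,k+1}-\bw^r\|^2\nonumber\\
&\quad+(t^2-\eps)\|\bw^r-\bu^{r,k+1}\|^2\nonumber\\
&\leq\|\bu^{r,k}\|^2-c\,(\bg^{r,k})^T\bu^{r,k}+\frac{t-\eps}{2}\|\bw^r\|^2. \label{eq:step}
\end{align}
Moreover, $(\bg^{r,k})^T\bu^{r,k}\geq\mu\|\bu^{r,k}\|^2$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:step}.
\end{proof}

\noindent\textbf{An inequality for one iteration}: Averaging (\ref{eq:step}) over the $K$ local steps eliminates the intermediate estimates.

\begin{lemma}\label{lem:round}
If $0\leq\eps\leq\sigma\leq c\mu$ and $\eps\leq t^2$, then for $r\geq1$,
\begin{align}
&\frac{1-\eps}{K}\|\bu^{r+1,0}\|^2+\frac{t+\eps}{2}\|\bw^{r+1}\|^2\nonumber\\
&\qquad\leq\frac{1-\sigma}{K}\|\bu^{r,0}\|^2+\frac{t-\eps}{2}\|\bw^r\|^2. \label{eq:round}
\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:round}.
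\end{proof}

\noindent\textbf{Linear convergence}: For $0<\eps<\sigma$, both weights on the left of (\ref{eq:round}) exceed their counterparts on the right. The main theorem of \cite{ZNK} corresponds to one choice of $\sigma$ and $\eps$.

\begin{theorem}[{\cite[Theorem~1]{ZNK}}]\label{thm:linear}
Let $1/\eta>L\geq\mu>0$ and $\theta,\phi\in(0,1)$. Define
\[
\gamma_1=\min\Big(\frac{1-\theta}{2L\eta^2},\frac{1/\eta-L}{2}\Big),\quad
\gamma_2=\min\Big(\frac{\theta\mu\phi}{2\rho^2},\frac{\gamma_1\eta^2}{2}\Big),
\]
and, for $r\geq1$,
\begin{align*}
Q^r=\sum_{i=1}^m\Big[&\frac{1/\eta-\theta\mu}{2K}\|\bx_i^{r-1,K}-\bx^\star\|^2\\
+\Big(\frac1{4\rho}&-\frac{\gamma_2}{2}\Big)\|\rho(\bar{\bx}_i^{r,K}-\bx^\star)+\bl_{i|s}^{r+1}-\bl_{i|s}^\star\|^2\Big].
\end{align*}
Then both weights in $Q^r$ are positive, and $Q^{r+1}\leq\beta Q^r$ for all $r\geq1$, where
\[
\beta=\max\Big(\frac{1/(4\rho)-\gamma_2/2}{1/(4\rho)},\ \frac{1/\eta-\theta\mu}{1/\eta-\theta\mu\phi}\Big)\in(0,1).
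\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:linear}.
\end{proof}

\begin{remark}
The statement in \cite{ZNK} also assumes $\theta\mu\phi<\rho$, which is not needed here. Lemma~\ref{lem:round} further gives a linear rate for every $\eta<2/L$ when $\mu>0$. Choose $0<\eps<\sigma<c\mu$ with $\eps\leq t^2$. Since $c\mu\leq\eta L(2-\eta L)\leq1$, we have $\sigma<1$ and $\eps<\sqrt{\eps}\leq t$. The right side of (\ref{eq:round}) therefore has positive weights, and each iteration multiplies it by at most
\[
\max\Big(\frac{1-\sigma}{1-\eps},\ \frac{t-\eps}{t+\eps}\Big)<1.
\]
\end{remark}

\begin{remark}
The longest computation in \cite{ZNK}, the proof of its Lemma~6, tracks the primal and dual variables separately. Here the equality in (\ref{eq:w_rec}) takes its place. The proof in \cite{ZNK} also uses a three-point inequality for function values, Fenchel's inequality, and two applications of $\|\ba\|^2+\|\bb\|^2\geq\frac12\|\ba+\bb\|^2$ to recover the dual error. With (\ref{eq:identity}), none of these steps is required.
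\end{remark}

\noindent\textbf{Sublinear convergence}: Without strong convexity, we measure the primal error by
\[
D(\bx)=\sum_{i=1}^m\big[f_i(\bx_i)-f_i(\bx^\star)-\bx_i^T\bl_{i|s}^\star\big].
\]
Taking $\eps=0$ in Lemma~\ref{lem:step} gives the two $\mathcal{O}(1/R)$ bounds of \cite[Theorem~2]{ZNK}, which are stated there for $\eta<1/L$.

\begin{theorem}\label{thm:sublinear}
Let $\mu\geq0$ and $0<\eta<2/L$. For $R\geq1$, put $\hat{\bx}_i^R=\frac1R\sum_{r=1}^R\bar{\bx}_i^{r,K}$ and $\hat{\bl}_{i|s}^R=\frac1R\sum_{r=1}^R\bl_{i|s}^{r+1}$. With $V^r=\frac1K\|\bu^{r,0}\|^2+\frac t2\|\bw^r\|^2$,
\[
0\leq D(\hat{\bx}^R)\leq\frac{V^1}{cR},\qquad
\sum_{i=1}^m\|\hat{\bl}_{i|s}^R-\bl_{i|s}^\star\|^2\leq\frac{V^1}{\eta^2R}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:sublinear}.
\end{proof}

\section{Conclusions}

We have derived the linear rate of GPDMM in \cite{ZNK} from a reflection at the server and one quadratic identity at the clients. The sublinear rate and the stepsize range $\eta<2/L$ follow from the same calculation. The argument relies on the averaging of the local estimates, through (\ref{eq:w_rec}). It does not cover the last-estimate variant or the accelerated method AGPDMM, both also proposed in \cite{ZNK}.

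\appendices

\section{Proof for Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
Write $\bu=\bu^{r,k}$ and $\bg=\bg^{r,k}$. Add (\ref{eq:assumption}) for the pair $(\bx_i^{r,k},\bx^\star)$ to (\ref{eq:assumption}) for the reversed pair, and sum over $i$. This gives $\bg^T\bu\geq\|\bg\|^2/L$ and $\bg^T\bu\geq\mu\|\bu\|^2$. By the first of these,
\[
\|\bu-\eta\bg\|^2=\|\bu\|^2-2\eta\bg^T\bu+\eta^2\|\bg\|^2\leq\|\bu\|^2-c\,\bg^T\bu.
\]
Now take $\ba=\bu^{r,k+1}$ and $\bb=\bw^r-\bu^{r,k+1}$ in (\ref{eq:identity}). By (\ref{eq:u_rec}), $\ba-t\bb=\bu-\eta\bg$, and (\ref{eq:step}) follows.
\end{proof}

\section{Proof for Lemma~\ref{lem:round}}\label{app:round}
\begin{proof}
Since $\eps\leq t^2$ and $\sigma\leq c\mu$, Lemma~\ref{lem:step} gives
\begin{align*}
&(1-\eps)\|\bu^{r,k+1}\|^2+\frac{t+\eps}{2}\|2\bu^{r,k+1}-\bw^r\|^2\\
&\qquad\leq(1-\sigma)\|\bu^{r,k}\|^2+\frac{t-\eps}{2}\|\bw^r\|^2.
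\end{align*}
Average over $k=0,\ldots,K-1$. For $0<k<K$, the term $\|\bu^{r,k}\|^2$ has weight $(1-\eps)/K$ on the left and no larger weight $(1-\sigma)/K$ on the right, so it can be deleted from both sides. Applying (\ref{eq:w_rec}) and $\bu^{r,K}=\bu^{r+1,0}$ on the left gives (\ref{eq:round}).
\end{proof}

\section{Proof for Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
Put $\sigma=\eta\theta\mu$ and $\eps=2\eta\rho^2\gamma_2>0$. By (\ref{eq:l_rec}), the vector in the second norm of $Q^r$ is $\rho\bw_i^r$. Thus $2\eta Q^r$ is exactly the right side of (\ref{eq:round}), and
\[
\beta=\max\Big(\frac{t-\eps}{t},\ \frac{1-\sigma}{1-\phi\sigma}\Big).
\]
The definition of $\gamma_2$ gives $\eps\leq\phi\sigma$ and, since $\gamma_1\leq1/\eta$, also $\eps\leq t^2$. Furthermore, $\sigma\leq\eta\mu\leq c\mu$, so Lemma~\ref{lem:round} applies. As $\eps<\sigma<1$, we have $\eps<\sqrt{\eps}\leq t$. Hence the weights in $Q^r$ are positive and $0<\beta<1$.

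Finally, $1-\sigma\leq\beta(1-\eps)$ and $t-\eps\leq\beta(t+\eps)$. Therefore
\begin{align*}
2\eta Q^{r+1}&\leq\beta\Big[\frac{1-\eps}{K}\|\bu^{r+1,0}\|^2+\frac{t+\eps}{2}\|\bw^{r+1}\|^2\Big]\\
&\leq 2\eta\beta Q^r,
\end{align*}
where the last step is (\ref{eq:round}).
\end{proof}

\section{Proof for Theorem~\ref{thm:sublinear}}\label{app:sublinear}
\begin{proof}
By (\ref{eq:KKT}), $D(\bx)=\sum_i[f_i(\bx_i)-f_i(\bx^\star)-\nabla f_i(\bx^\star)^T(\bx_i-\bx^\star)]$. Convexity of the $f_i$ then shows that $D$ is convex and nonnegative, and that $D(\bx^{r,k})\leq(\bg^{r,k})^T\bu^{r,k}$.

Set $\eps=0$ in (\ref{eq:step}) and average over $k$. We bound the second term on the left by (\ref{eq:w_rec}), and the third by Jensen's inequality and (\ref{eq:l_rec}). The result is
\[
\frac cK\sum_{k=0}^{K-1}D(\bx^{r,k})+\eta^2\sum_{i=1}^m\|\bl_{i|s}^{r+1}-\bl_{i|s}^\star\|^2\leq V^r-V^{r+1}.
\]
Sum over $r=1,\ldots,R+1$. All terms on the left are nonnegative, and $\bx^{r,K}=\bx^{r+1,0}$, so
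\[
\sum_{r=1}^R\Big[\frac cK\sum_{k=1}^{K}D(\bx^{r,k})+\eta^2\sum_{i=1}^m\|\bl_{i|s}^{r+1}-\bl_{i|s}^\star\|^2\Big]\leq V^1.
\]
Dividing by $R$ and applying Jensen's inequality gives both bounds.
\end{proof}

\end{document}
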